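\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand\bs{\boldsymbol}
\newcommand\E{\mathbf E}
\newcommand\R{\mathbb R}
\newcommand\bY{\bs Y}
\newcommand\bX{\bs X}
\newcommand\bZ{\bs Z}
\newcommand\bW{\bs W}
\newcommand\bG{\bs G}
\newcommand\bxi{\bs\xi}
\newcommand\bt{\bs\theta}
\newcommand\eps{\varepsilon}
\newcommand\sg[1]{\|#1\|_{\rm sg}}
\newcommand\av[1]{\langle #1\rangle}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\renewcommand\hat{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Lossless transfer of Gaussian risk bounds for denoising\\
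to non-Gaussian noise distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a vector from noisy observations of its entries.
Suppose that the noise has independent sub-Gaussian entries with known
distributions. We prove that every risk function attainable under Gaussian
noise, of a level larger by a universal factor, is also attainable under this
noise. There is no factor in front of the risk and no remainder, in any
dimension. In particular, every sharp oracle inequality in expectation carries
over from the Gaussian model. Sub-Gaussianity is necessary for this property.
For bounded signals, the result extends to arbitrary noise distributions,
without any moment assumption. It also holds for binomial observations with at
least two trials, and fails for Bernoulli observations.
\end{abstract}

\section{Introduction}

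Suppose that a signal $\bt^*\in\R^n$ has to be recovered, in squared Euclidean
loss, from the observation
\begin{equation*}
  \bY=\bt^*+\bxi .
\end{equation*}
Given candidates $\bt_1,\dots,\bt_m$ and prior weights $\pi_0(j)$, an
estimator $\hat\bt$ satisfies a sharp oracle inequality if
\begin{equation}\label{eq:oi}
  \E\|\hat\bt-\bt^*\|^2\le\min_j\big\{\|\bt_j-\bt^*\|^2+\beta\log(1/\pi_0(j))\big\}.
\end{equation}
The point of \eqref{eq:oi} is the factor one in front of the approximation
error. With any larger factor, it would give no uniform bound on the regret.

For Gaussian noise, exponential weighting achieves \eqref{eq:oi}, by an
argument based on Stein's identity \citep{George86,LB06}. This was extended to
other noise distributions by \citet{DT07,DT08} and \citet{Dal20}.
\citet{Dal22} reached asymmetric distributions, and treated bounded, Bernoulli,
binomial and Laplace noise. Inequalities of the same kind hold for
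$Q$-aggregation under sub-Gaussian noise \citep{DRZ12,Bellec18,MVZ23}. Each of
these works takes a particular Gaussian inequality and finds a proof of it that
needs less from the noise. We ask whether the passage from Gaussian to
non-Gaussian noise can be made once, for all inequalities.

To state the question, let $\bG\sim\mathcal N(0,\mathbf I_n)$ and write
\begin{equation*}
  R_\sigma(g,\bt)=\E\|g(\bt+\sigma\bG)-\bt\|^2
\end{equation*}
for the Gaussian risk of a Borel map $g:\R^n\to\R^n$. We say that the model
\emph{dominates the Gaussian level $\sigma$ on $\Theta\subset\R^n$} if, for
every $g$, there is an estimator $\hat\bt=\hat\bt(\bY)$ such that
\begin{equation}\label{eq:dom}
  \E\|\hat\bt-\bt^*\|^2\le R_\sigma(g,\bt^*)\qquad\text{for all }\bt^*\in\Theta .
\end{equation}
When \eqref{eq:dom} holds, a Gaussian risk bound can be copied as it stands,
including its leading constant. We determine exactly which independent noise
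distributions have this property on $\R^n$, and we find the smallest possible
$\sigma$ up to a universal factor.

The general comparison tools that we know of do not give \eqref{eq:dom}. Local
entropy shows that minimax rates over star-shaped sets are no worse for
sub-Gaussian than for Gaussian noise \citep{Neykov22,PN24}, but it loses a
factor in the risk. \citet{LBP24} turn Laplace, Erlang and uniform observations
into approximately Gaussian ones. The error per coordinate is exponentially
small in $\sigma^2$, so this route takes $\sigma^2$ of order $\log n$ and
leaves a remainder. Sub-Gaussian vectors are dominated by Gaussian ones in the
convex order \citep{vH25}, but the loss of an estimator is not a convex
function of the noise. In fact, \eqref{eq:dom} fails for sub-Gaussian vectors
with dependent entries; see Section~\ref{sec:fail}.

\paragraph{Notation} Vectors are in boldface. We write $a\lesssim b$ when
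$a\le Cb$, and $a=O(b)$ when $|a|\le Cb$, for a universal constant $C$ whose
value may change from line to line. The sub-Gaussian norm of a real random
variable is $\sg{\xi}=\inf\{K>0:\E e^{\xi^2/K^2}\le2\}$. We set
$\mmse(A\,|\,B)=\E\|A-\E[A|B]\|^2$ and $\omega(z)=\sqrt{1+z^2}$.

\section{Main result}

We state the results here and prove them in Sections~\ref{sec:proof}
and~\ref{sec:conv}. The first one concerns unrestricted signals.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $\bxi$ have
independent entries with known distributions that do not depend on $\bt^*$, and
set $K=\max_i\inf_{a\in\R}\sg{\xi_i-a}\in[0,\infty]$.
\begin{enumerate}
\item[\rm(a)] If $\sigma>CK$, the model dominates the Gaussian level $\sigma$ on $\R^n$.
\item[\rm(b)] If the model dominates the Gaussian level $\sigma$ on $\R^n$, then $K\le C\sigma$.
\end{enumerate}
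\end{theorem}

The entries need not be symmetric, continuous or identically distributed.
Part (a) comes from a criterion that also covers heavy tails and
signal-dependent noise. Let $W$ be a real random variable whose distribution is
indexed by a point $\theta$ of an interval. Put $X=W+G$, with
$G\sim\mathcal N(0,1)$ independent of $W$, and
\begin{equation*}
  \psi(x,\theta)=\E_\theta[W-\theta\,|\,X=x]
  =\frac{\E_\theta[(W-\theta)e^{-(x-W)^2/2}]}{\E_\theta[e^{-(x-W)^2/2}]} .
\end{equation*}
We call the channel $(\theta,W)$ \emph{$\eps$-regular} if $\sg W<\infty$ for
each $\theta$, if $\psi$ is twice continuously differentiable in $\theta$, and
if, for all $x$ and $\theta$, with $\omega=\omega(x-\theta)$,
\begin{equation}\label{eq:reg}
  \E_\theta[(W-\theta)^2\,|\,X=x]\le\eps^2\omega^2,\qquad
  |\partial_\theta\psi|\le\eps\omega^2,\qquad
  |\partial_\theta^2\psi|\le\eps\omega^3 .
\end{equation}

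\begin{theorem}\label{thm:gen}
There is a universal constant $\eps_0>0$ with the following property. Let
$\Theta$ be a product of intervals and let $Y_1,\dots,Y_n$ be independent, the
distribution of $Y_i$ being a known function of $\theta_i^*$. Assume that from
each $Y_i$ one can generate, by a Markov kernel, a variable $W_i$ such that the
channel $(\lambda\theta_i^*,\lambda W_i)$ is $\eps_0$-regular for every
$\lambda\in[1/\sigma,3/\sigma]$. Then the model dominates the Gaussian level
$\sigma$ on $\Theta$.
\end{theorem}

We record three consequences of \eqref{eq:dom}. First, \eqref{eq:oi} holds on
$\Theta$ with $\beta=4\sigma^2$, and so do its Gaussian extensions to infinite
dictionaries, to projection estimators \citep{LB06} and to affine estimators
\citep{DS12}, with risks computed at level $\sigma$. The candidates can even be
replaced by arbitrary estimators $g_1,\dots,g_m$: there is an estimator
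$\hat\bt$ such that
\begin{equation}\label{eq:clone}
  \E\|\hat\bt-\bt^*\|^2\le\min_j\big\{R_{\sqrt2\sigma}(g_j,\bt^*)
  +8\sigma^2\log(1/\pi_0(j))\big\},\qquad\bt^*\in\Theta .
\end{equation}
Indeed, a Gaussian observation can be split into two independent ones of level
$\sqrt2\sigma$ \citep{Nem00}. One computes the $g_j$ on the first, aggregates
them by exponential weights on the second, and applies \eqref{eq:dom} to the
result, averaged over the splitting. The splitting uses Gaussianity, but
\eqref{eq:clone} does not.

Second, for every set $S_0\subset\R^n$, the minimax regret
\begin{equation*}
  \inf_{\hat\bt}\sup_{\bt^*\in\Theta}
  \Big\{\E\|\hat\bt-\bt^*\|^2-\inf_{\bt\in S_0}\|\bt-\bt^*\|^2\Big\}
\end{equation*}
is at most its value for Gaussian noise of level $\sigma$. This would not
follow from a comparison of risks up to a factor, however close to one.

Third, taking for $g$ a posterior mean in Theorem~\ref{thm:main}, we get
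\begin{equation*}
  \mmse(\bt\,|\,\bt+\bxi)\le\mmse(\bt\,|\,\bt+\sigma\bG),\qquad\sigma>CK,
\end{equation*}
for every square integrable random vector $\bt$ independent of the noise. It is
classical that Gaussian noise is the least favorable one for a Gaussian prior.
Up to a universal change of level, it is thus least favorable for all priors.

The estimator in \eqref{eq:dom} is obtained from Bayes rules by a compactness
argument. It depends on $g$ and on the noise distribution, and we make no claim
about its computation. We have not tried to evaluate the universal constants.

\section{Instantiation to common noise distributions}

We now check the condition of Theorem~\ref{thm:gen} in several models. Write
$z=x-\theta$ and $\zeta=W-\theta$. Conditioning on $X=x$ amounts to reweighting
by $e^{z\zeta-\zeta^2/2}$. In this section, $\av{\cdot}$ and $\Cov$ refer to
the reweighted distribution.

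We use the following bound. If $|\zeta|\le\delta S$, where $0<\delta\le1$ and
$\sg S\le1$, then
\begin{equation}\label{eq:tilt}
  \av{S^j}\lesssim(1+\delta|z|)^j,\qquad j=1,2,3 .
\end{equation}
To see this, put $\tau=1+\delta|z|$. Since $\E S^2\le1$, Jensen's inequality
gives $\E e^{z\zeta-\zeta^2/2}\ge e^{-\tau}$. Hence
$\av{e^{\tau S}}\le e^\tau\E e^{2\tau S}\le2e^{\tau+\tau^2}\le e^{3\tau^2}$.
A second use of Jensen's inequality gives $\av{e^{S/\tau}}\le e^3$, which
implies \eqref{eq:tilt}.

\subsection{Sub-Gaussian noise and truncation}

Consider additive noise with independent entries and a known distribution. Let
$\Theta$ be a product of intervals of length at most
$\mathcal D\in(0,\infty]$. Put $L=\mathcal D\vee\sigma$ and assume that
\begin{equation}\label{eq:trunc}
  \sg{\,|\xi_i|\wedge L\,}\le\sigma/C_0,\qquad i=1,\dots,n,
\end{equation}
where $C_0\ge9$. Fix a coordinate. If $L=\infty$, let $\Lambda$ be the
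identity. Otherwise, translate the interval into $[-L/2,L/2]$ and let
$\Lambda(y)=L\Lambda_0(y/L)$. Here $\Lambda_0$ is a fixed odd $C^2$ function,
equal to the identity on $[-1,1]$, with $0\le\Lambda_0'\le1$,
$|\Lambda_0|\le2$ and $\Lambda_0''$ bounded. We take $W=\Lambda(\theta+\xi)$,
so that $|\zeta|\le3(|\xi|\wedge L)$.

After multiplying everything by $\lambda\in[1/\sigma,3/\sigma]$, we have a
channel of the same form with $L\ge1$ and $\sg\zeta\le\delta:=9/C_0$. By
\eqref{eq:tilt}, $\av{|\zeta|^j}\lesssim(\delta\omega)^j$ for $j\le3$. Let
$\mathcal L=-(x-W)^2/2$, and let a dot denote $\partial_\theta$ at fixed $x$
and $\xi$. Then
\begin{equation*}
  \dot\zeta=\Lambda'-1,\qquad\ddot\zeta=\Lambda'',\qquad
  \dot{\mathcal L}=(z-\zeta)\Lambda',\qquad
  \ddot{\mathcal L}=(z-\zeta)\Lambda''-(\Lambda')^2 .
\end{equation*}
The first two quantities are bounded, and they vanish unless
$|\zeta|\ge L/2\ge1/2$. Thus $|\dot\zeta|+|\ddot\zeta|\lesssim|\zeta|$ and
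$|\dot{\mathcal L}|+|\ddot{\mathcal L}|\lesssim\omega+|\zeta|$. Differentiating
$\psi=\av\zeta$ gives
\begin{align*}
  \dot\psi&=\av{\dot\zeta}+\Cov(\zeta,\dot{\mathcal L}),\\
  \ddot\psi&=\av{\ddot\zeta}+2\Cov(\dot\zeta,\dot{\mathcal L})
  +\Cov(\zeta,\ddot{\mathcal L})
  +\Cov\big(\zeta,(\dot{\mathcal L}-\av{\dot{\mathcal L}})^2\big).
\end{align*}
By H\"older's inequality, $|\dot\psi|\lesssim\delta\omega^2$ and
$|\ddot\psi|\lesssim\delta\omega^3$. The channel is therefore
$C\delta$-regular, and Theorem~\ref{thm:gen} applies once $C_0$ is large.

\begin{corollary}\label{cor:add}
There is a universal constant $C_0$ such that, under \eqref{eq:trunc}, the
model dominates the Gaussian level $\sigma$ on every product of intervals of
length at most $\mathcal D$. In particular, it does so on $\R^n$ whenever
$\sigma\ge C_0\max_i\sg{\xi_i}$.
\end{corollary}

\subsection{Laplace noise and heavier tails}

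If $\xi_i$ is Laplace with scale at most $\mu$, then
$\E e^{|\xi_i|/(2\mu)}\le2$, and so $\sg{\,|\xi_i|\wedge L\,}^2\le2\mu L$. For
an arbitrary distribution and $\sigma\ge\mathcal D$, the inequality
$e^{C_0^2u}\le1+e^{C_0^2}u$ on $[0,1]$ shows that \eqref{eq:trunc} holds as
soon as $\E[1\wedge(\xi_i/\sigma)^2]\le e^{-C_0^2}$. This gives the following
result.

\begin{corollary}\label{cor:heavy}
Let $\Theta$ be a product of intervals of length at most $\mathcal D<\infty$,
and let the $\xi_i$ be independent with known distributions. The model
dominates the Gaussian level $\sigma$ on $\Theta$ in each of these cases:
\begin{enumerate}
\item[\rm(a)] the $\xi_i$ are Laplace with scales at most $\mu$, and
  $\sigma^2\ge C(\mu^2+\mu\mathcal D)$;
\item[\rm(b)] $\sigma\ge\mathcal D$ and $\max_i\E[1\wedge(\xi_i/\sigma)^2]\le1/C$.
\end{enumerate}
\end{corollary}

By (b), every i.i.d.\ noise, Cauchy noise included, dominates on $[0,1]^n$ a
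Gaussian level that does not depend on $n$.

The variance in (a) has the same form as the temperature in
\citet[Corollary~5]{Dal22}, although there the diameter is that of the
dictionary and the signal is unrestricted. It has the right order when
$\mathcal D\ge2\mu$. Indeed, for $n=1$, the risks of any estimator at $0$ and
at $\mathcal D$ add up to at least
$\frac12\mathcal D^2e^{-\mathcal D/(2\mu)}$. In the Gaussian model, choosing
the nearer of the two points makes this sum at most
$\mathcal D^2e^{-\mathcal D^2/(8\sigma^2)}$. So \eqref{eq:dom} forces
$\sigma^2\ge\mu\mathcal D/8$.

\subsection{Binomial observations}

Let $kY\sim\mathcal B(k,\vartheta)$ with $\vartheta\in[0,1]$ and $k\ge2$.
Placing $kY$ ones at random among $k$ positions produces $k$ independent
Bernoulli trials. Form $l=\lfloor k/2\rfloor$ disjoint pairs. From each pair
$(b,b')$, draw $A\in\{-4,0,4\}$ with
\begin{equation*}
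  \mathbf P(A=\pm4\,|\,b,b')=\frac{8+bb'}{32}\pm\frac{b+b'}{16}.
\end{equation*}
Then $A$ has mean $\vartheta$ and variance $8$. Its three probabilities are
quadratic polynomials in $\vartheta$, bounded below by $1/8$. Let $\bar A$ be
the average of the $l$ draws and $\Pi_\vartheta$ their joint likelihood. We
check that $(\theta,W)=(\lambda\vartheta,\lambda\bar A)$ is $C\delta$-regular
when $\delta=\lambda/\sqrt l$ is small. Put
\begin{equation*}
  S_0=\sqrt l\,(\bar A-\vartheta),\qquad
  S_1=\frac{\partial_\vartheta\Pi_\vartheta}{\sqrt l\,\Pi_\vartheta},\qquad
  S_2=\frac{\partial^2_\vartheta\Pi_\vartheta}{l\,\Pi_\vartheta}=S_1^2+O(1).
\end{equation*}
We have $\zeta=\delta S_0$, and $\sg{S_0}+\sg{S_1}\lesssim1$ by Hoeffding's
inequality. The first bound in \eqref{eq:reg} follows from \eqref{eq:tilt}.
Differentiating the likelihood gives
\begin{equation*}
  \partial_\theta\psi=\Cov(S_0,S_1)-1,\qquad
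  \partial_\theta^2\psi=\delta^{-1}\big\{\Cov(S_0,S_2)-2\av{S_1}\Cov(S_0,S_1)\big\}.
\end{equation*}
If $\delta\omega\ge1$, then \eqref{eq:tilt}, applied to a multiple of
$|S_0|+|S_1|$, bounds these by $C\delta^2\omega^2$ and $C\delta^2\omega^3$.

If $\delta\omega\le1$, we expand the weight $e^{z\zeta-\zeta^2/2}$. For $F$
equal to one of the $S_j$ or to a product of two of them,
\begin{equation*}
  \av F=\E F+\delta z\,\E[FS_0]+O(\delta^2\omega^2).
\end{equation*}
The $S_j$ are centered. Differentiating the first two moments of $\bar A$ gives
$\E[S_0S_1]=1$, $\E[S_0S_2]=0$ and $\E[S_0^2S_2]=2$; the last identity holds
because the variance of $A$ is constant. Therefore
\begin{equation*}
  \Cov(S_0,S_1)=1+O(\delta\omega),\quad
  \av{S_1}=\delta z+O(\delta^2\omega^2),\quad
  \Cov(S_0,S_2)=2\delta z+O(\delta^2\omega^2).
\end{equation*}
Hence $\partial_\theta\psi=O(\delta\omega)$ and
$\partial_\theta^2\psi=O(\delta\omega^2)$. Since $l\ge k/3$,
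Theorem~\ref{thm:gen} yields the next statement.

\begin{corollary}\label{cor:bin}
Let $kY_i\sim\mathcal B(k,\theta_i^*)$ be independent, with $k\ge2$. The model
dominates the Gaussian level $\sigma$ on $[0,1]^n$ whenever $\sigma^2\ge C/k$.
\end{corollary}

\subsection{Bernoulli observations and dependent noise}\label{sec:fail}

Corollary~\ref{cor:bin} is false for $k=1$: for each $\sigma$, domination fails
when $n$ is large. For $n\ge4$, Stein shrinkage $g$ towards a point $\bs c$
satisfies \citep[Section~3.4]{Tsy09}
\begin{equation}\label{eq:js}
  R_\sigma(g,\bt)\le4\sigma^2+\frac{n\sigma^2\|\bt-\bs c\|^2}{n\sigma^2+\|\bt-\bs c\|^2}.
\end{equation}
Take $\bs c=(1/2,\dots,1/2)$ and suppose that $\hat\bt$ satisfies
\eqref{eq:dom}. Let $\bs u$ be uniform on $\{0,1\}^n$. At $\bt^*=\bs c$, the
observation is distributed as $\bs u$, so
$\E\|\hat\bt(\bs u)-\bs c\|^2\le4\sigma^2$. At a vertex of the cube,
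$\bY=\bt^*$. For large $n$, the average risk over the vertices is therefore
\begin{equation*}
  \E\|\hat\bt(\bs u)-\bs u\|^2\ge(\sqrt n/2-2\sigma)^2=n/4-o(n).
\end{equation*}
But \eqref{eq:js} bounds it by $4\sigma^2+n\sigma^2/(4\sigma^2+1)$, a
contradiction. The noise in this example is centered, symmetric and bounded at
all the points used. So the estimator in Theorem~\ref{thm:main} cannot be
chosen from a bound on $K$ alone.

Independence cannot be dropped either. Let now $\bs u$ be uniform on
$\{-1,1\}^n$. Let $\bxi=\bs u$ with probability $\alpha=1/(2+2\sigma^2)$, and
$\bxi=0$ otherwise. This distribution is known and has variance proxy at most
one in every direction. Take $\bs c=0$. The risk bound at $0$ gives
$\E\|\hat\bt(\bs u)\|^2\le4\sigma^2/\alpha$. The average risk over
$\{-1,1\}^n$ is then at least $(1-\alpha)n-o(n)$, whereas \eqref{eq:js} bounds
it by $4\sigma^2+(1-2\alpha)n$.

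\section{Proof of Theorem~\ref{thm:gen}}\label{sec:proof}

We first compare Bayes risks. The idea is to observe both $\bW$ and $\bt$ in
Gaussian noise, and to trade the second observation for the first. Mutual
information tells us how much the second observation helps in estimating
$\bW$. What we need is how much it helps in estimating $\bt$. The following
one-dimensional statement links the two.

\begin{proposition}\label{prop}
Let the channel $(\theta,W)$ be $\eps$-regular with $\eps\le\eps_0$. Let
$\theta$ be random with finite support, and let $V$ be independent of $W$ given
$\theta$. Put $X=W+G$ and $X'=W+G'$, where $G,G'$ are standard Gaussian,
independent of each other and of $(\theta,V,W)$. With
$\mathcal F=\mmse(W|X)-\mmse(W|X,V)$, we have
\begin{align}
  \mmse(\theta\,|\,X)&\le\mmse(\theta\,|\,V)+4\mathcal F,\label{eq:A}\\
  \mmse(\theta\,|\,X,X')&\le\mmse(\theta\,|\,X,V)+4\mathcal F.\label{eq:B}
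\end{align}
\end{proposition}

We deduce the theorem from it in Sections~\ref{sec:bayes}
and~\ref{sec:wald}, and prove it in Sections~\ref{sec:est}
and~\ref{sec:prop}. Interpolating between channels and conditioning on all
coordinates but one are familiar devices in coding theory and Bayesian
inference; see \citet{MMRU09} and \citet{BM19}.

\subsection{Comparison of Bayes risks}\label{sec:bayes}

Let $\bt$ have a finitely supported distribution on $\Theta$. With independent
standard Brownian motions $\bs B$ and $\bs B'$, put
\begin{gather*}
  \bX_s=s\bW+\bs B_s,\qquad\bZ_r=r\bt+\bs B'_r,\\
  M(s,r)=\mmse(\bt\,|\,\bX_s,\bZ_r),\qquad N(s,r)=\mmse(\bW\,|\,\bX_s,\bZ_r).
\end{gather*}
Given $(\bX_s,\bZ_r)$, the earlier values of the two processes carry no further
information on $(\bt,\bW)$. The functions $M$ and $N$ are nonincreasing and
continuous in each variable, hence jointly continuous.

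Let $\mathcal I(s,r)$ be twice the mutual information between $(\bt,\bW)$ and
$(\bX_s,\bZ_r)$. The identity of \citet{GSV05} states that, for a square
integrable vector $\bs A$ independent of $\bs B$, twice the mutual information
between $\bs A$ and $s\bs A+\bs B_s$ equals
$\int_0^s\mmse(\bs A\,|\,u\bs A+\bs B_u)\,du$. Applying it conditionally on
$\bZ_r$, and then conditionally on $\bX_s$, the chain rule gives
\begin{equation}\label{eq:immse}
  \partial_s\mathcal I=N,\qquad\partial_r\mathcal I=M .
\end{equation}

Let $t=\sigma^{-2}$, $s\in[t,9t]$ and $r\in[0,t]$. Fix $i$, and write
$\bX_s^{-i}$ for $\bX_s$ without its $i$th entry. Given $\theta_i$, the pair
$(W_i,B_{\cdot,i})$ is independent of $\bX_s^{-i}$ and of the process $\bZ$.
Conditioning on these variables therefore changes the prior of $\theta_i$, but
not the channel. We apply Proposition~\ref{prop} to
$(\sqrt s\,\theta_i,\sqrt s\,W_i)$, with $X=X_{s,i}/\sqrt s$ and
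$X'=(X_{2s,i}-X_{s,i})/\sqrt s$, in two ways.

First, use \eqref{eq:A} conditionally on $(\bX_s^{-i},\bZ_r)$, with $V=\bZ_t$,
and bound $\mmse(\theta_i|\bX_s^{-i},\bZ_t)$ by $\mmse(\theta_i|\bZ_t)$.
Second, use \eqref{eq:B} conditionally on $\bX_s^{-i}$, with $V=\bZ_r$, and
bound $\mmse(\theta_i|\bX_s^{-i},X_{2s,i})$ from below by
$\mmse(\theta_i|\bX_{18t})$. Taking expectations and summing over $i$, we get
\begin{align}
  M(s,r)&\le M(0,t)+4\{N(s,r)-N(s,t)\},\label{eq:An}\\
  M(18t,0)&\le M(s,r)+4\{N(s,0)-N(s,r)\}.\label{eq:Bn}
\end{align}
For $u\in[0,t]$, define
\begin{align*}
  \Phi_1(u)&=\mathcal I(t+4u,t)-\mathcal I(t+4u,t-u),\\
  \Phi_2(u)&=\mathcal I(5t+4u,t-u)-\mathcal I(5t+4u,0).
\end{align*}
By \eqref{eq:immse}, inequality \eqref{eq:An} gives $\Phi_1'\le M(0,t)$, and
\eqref{eq:Bn} gives $\Phi_2'\le-M(18t,0)$. Since $\Phi_1(0)=\Phi_2(t)=0$ and
$\Phi_1(t)=\Phi_2(0)$, we obtain $tM(18t,0)\le\Phi_2(0)\le tM(0,t)$. That is,
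\begin{equation}\label{eq:bayes}
  \mmse(\bt\,|\,\bX_{18t})\le\mmse(\bt\,|\,\bt+\sigma\bG).
\end{equation}

\subsection{From Bayes risks to risk functions}\label{sec:wald}

This step is the classical argument of \citet{Wald50}. Fix $g$ and discard the
points of $\Theta$ at which $R_\sigma(g,\cdot)$ is infinite. If none remains,
there is nothing to prove; otherwise let $\bt_0$ be a remaining point. The
distributions $\mathbf P_{\bt}$ of $\bX_{18t}$ given $\bt$ have positive
densities, so they are equivalent. For $\alpha>0$, let
\begin{equation*}
  \mathcal K_{\bt,\alpha}=\big\{f\in L^2(\mathbf P_{\bt_0};\R^n):
  \E_{\bt}\|f(\bX_{18t})-\bt\|^2\le R_\sigma(g,\bt)+\alpha\big\}.
\end{equation*}
These sets are convex, and they are closed by Fatou's lemma, so they are weakly
closed. The set $\mathcal K_{\bt_0,1}$ is bounded, hence weakly compact.

Let $F\ni\bt_0$ be a finite set. The vectors of $\R^F$ that lie above the risk
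vector of some estimator form a convex set, stable under increasing the
coordinates. If this set did not contain $(R_\sigma(g,\bt)+\alpha)_{\bt\in F}$,
a separating hyperplane would give a prior $\nu$ on $F$ with Bayes risk at
least $\int R_\sigma(g,\cdot)\,d\nu+\alpha$. This contradicts
\eqref{eq:bayes}. So the sets $\mathcal K_{\bt,\alpha}$ have the finite
intersection property, and some $f$ belongs to all of them.

The distribution of $\bX_{18t}$ given $\bY$ does not depend on the signal. We
may therefore set $\hat\bt=\E[f(\bX_{18t})|\bY]$, with $\hat\bt=0$ where the
integral diverges. By Jensen's inequality, $\hat\bt$ satisfies \eqref{eq:dom}.

\subsection{Two estimates in dimension one}\label{sec:est}

From now on, the channel is $\eps$-regular and $\eps$ is below a sufficiently
small universal constant. For fixed $x$, we view $\psi$ as a function of
$z=x-\theta$ on an interval. By \eqref{eq:reg},
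\begin{equation}\label{eq:psi}
  |\psi|\le\eps\omega,\qquad|\partial_z\psi|\le\eps\omega^2,\qquad
  |\partial_z^2\psi|\le\eps\omega^3 .
\end{equation}
For a finitely supported prior $P$, let $p$ be the density of $X$, let
$\|\cdot\|_P$ be the norm of $L^2(p)$, and let $\av\cdot_P$ be the posterior
expectation given $X=x$. With $H(y)=\min(|y|,y^2)$, define the functions of $x$
\begin{equation*}
  m_P=\av\theta_P,\qquad h_P=\av{H(\theta-m_P)}_P,\qquad\phi_P=-p'/p .
\end{equation*}
The logarithmic derivative of the density of $X$ given $\theta$ is $\psi-z$.
Differentiation gives Tweedie's formula and its usual companions:
\begin{equation}\label{eq:tw}
\begin{gathered}
  \phi_P=x-\E_P[W|X=x]=x-m_P-\av\psi_P,\qquad\phi_P'=1-\Var_P(W|X=x)\le1,\\
  m_P'=\Cov_P(z,z-\psi\,|\,X=x)=\Cov_P(\theta,W\,|\,X=x).
\end{gathered}
\end{equation}
The functions that we integrate by parts, and their derivatives, grow at most
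polynomially, while $p$ decays faster than any power. For such a function $u$,
we have $\E_P[u']=\E_P[\phi_Pu]$. Applied to $\phi_Pu^2$, this gives
$\|\phi_Pu-u'\|_P^2=\|u'\|_P^2+\E_P[\phi_P'u^2]$. Consequently,
\begin{equation}\label{eq:score}
  \|\phi_Pu\|_P\le\|u\|_P+2\|u'\|_P .
\end{equation}

The first lemma says that the term $\av\psi_P$ in \eqref{eq:tw} depends only
weakly on the prior. The difficulty is that the bounds \eqref{eq:psi} grow with
$z$. We remove this growth by means of \eqref{eq:score}.

\begin{lemma}\label{lem:1}
For finitely supported priors $P$ and $Q$, put
$\eta=|m_P-m_Q|+h_P+\av{H(\theta-m_P)}_Q$. Then
$\|\av\psi_P-\av\psi_Q\|_P\lesssim\eps\|\eta\|_P$.
\end{lemma}

\begin{proof}
Fix $x$. Let $z_1,\dots,z_4$ be independent values of $x-\theta$, the first two
drawn from the posterior of $P$ and the last two from that of $Q$. Write
$\av\cdot$ for the expectation over all four. Put
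\begin{equation*}
  c=x-m_P,\qquad\rho=\omega(c),\qquad y_i=z_i-c,\qquad
  \kappa(z)=\int_0^z\omega(u)\,du .
\end{equation*}
A subscript $i$ on $\omega$, $\kappa$ or $\psi$ means evaluation at $z_i$. Note
that $|\av{y_i}|\le\eta$, $\av{H(y_i)}\le\eta$ and $\omega_i\le\rho+|y_i|$, so
that $\av{\omega_i}\le\rho+1+\eta$. With $a_0(u)=u^2/(1+u^2)$, define
\begin{equation*}
  \ell_{ij}=1\wedge|\kappa_i-\kappa_j|,\qquad
  U=\sum_{i\ne j}\av{a_0(\kappa_i-\kappa_j)},\qquad
  T=\av{\sin(\kappa_1-\kappa_3)}.
\end{equation*}
Then $\av{\ell_{ij}^2}\le U\le12$ and $|T|\le1$. Since
$|y|\ell\le H(y)+\ell^2$ for $\ell\in[0,1]$, we have, for all indices,
\begin{equation}\label{eq:rules}
  \av{|y_k|\ell_{ij}}\le\eta+U,\qquad
  \av{\omega_k\ell_{ij}\ell_{i'j'}}\lesssim\rho U+\eta .
\end{equation}

\emph{Step 1: a pointwise bound.} Let $\chi=\partial_z\psi/\omega$ be the
derivative of $\psi$ with respect to $\kappa$. By \eqref{eq:psi},
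$|\chi|\le\eps\omega$ and $|d\chi/d\kappa|\le2\eps\omega$. We claim that
\begin{equation}\label{eq:lip}
\begin{gathered}
  |\psi_i-\psi_j|+|\chi_i-\chi_j|\lesssim\eps(\omega_i+\omega_j)\ell_{ij},\\
  |\psi_i-\psi_j-\chi_j\sin(\kappa_i-\kappa_j)|\lesssim\eps(\omega_i+\omega_j)\ell_{ij}^2 .
\end{gathered}
\end{equation}
If $\ell_{ij}=1$, this follows from the bounds on $|\psi|$ and $|\chi|$.
Otherwise it follows from Taylor's formula in the variable $\kappa$, because
$\omega\le\omega_i+\omega_j$ between $z_i$ and $z_j$. Use the second line for
$\psi_1-\psi_3$, and the first to replace $\chi_3$ by $\chi_4$. By
\eqref{eq:rules}, $\av{\psi_1-\psi_3}=\av{\chi_4}T+O(\eps(\rho U+\eta))$. Hence
\begin{equation}\label{eq:point}
  |\av\psi_P-\av\psi_Q|\lesssim\eps(\rho B+\eta),\qquad\text{where }B=U+|T| .
\end{equation}

\emph{Step 2: size and derivative of $U$ and $T$.} We show that
\begin{equation}\label{eq:UT}
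  B\lesssim\rho^2\eta,\qquad|U'|+|T'|\lesssim\eta+U+\eps\rho U .
\end{equation}
Let $a$ be $a_0$ or $\sin$, and let $A=\av{a(\kappa_i-\kappa_j)}$ with
$i\ne j$. We have
\begin{equation*}
  a(\kappa_i-\kappa_j)=a'(0)\rho(y_i-y_j)+O\big(\rho^2\{H(y_i)+H(y_j)\}\big).
\end{equation*}
This follows from Taylor's formula if $|y_i|\vee|y_j|\le1$, and from $|a|\le1$
otherwise. Thus $|A|\lesssim\rho^2\eta$. Next, with covariances taken under
$\av\cdot$, differentiation in $x$ gives
\begin{equation*}
  A'=\av{a'(\kappa_i-\kappa_j)(\omega_i-\omega_j)}
  -\sum_{k\in\{i,j\}}\Cov\big(a(\kappa_i-\kappa_j),z_k-\psi_k\big).
\end{equation*}
In the first term, write $a'(\kappa_i-\kappa_j)=a'(0)+O(\ell_{ij})$. We have
$|\omega_i-\omega_j|\le|y_i|+|y_j|$. Also
$\omega_i=\rho+\omega'(c)y_i+O(H(y_i))$, so $\av{\omega_i-\omega_j}=O(\eta)$.
By \eqref{eq:rules}, the first term is $O(\eta+U)$.

Each covariance is half the mean product of the increments of its two arguments
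when $z_k$ is replaced by an independent copy $z_{k'}$. The increment of $a$ is
$O(\ell_{kk'})$, and $(z_k,z_{k'})$ is distributed as $(z_1,z_2)$ or as
$(z_3,z_4)$. By \eqref{eq:lip} and \eqref{eq:rules}, the covariance is at most,
in absolute value, a constant times
\begin{equation*}
  \av{\ell_{kk'}(|y_k|+|y_{k'}|)}+\eps\av{(\omega_k+\omega_{k'})\ell_{kk'}^2}
  \lesssim\eta+U+\eps\rho U .
\end{equation*}
This proves \eqref{eq:UT}.

\emph{Step 3: removing the weight $\rho$.} By \eqref{eq:tw},
$c=\phi_P+\av\psi_P$. Hence $\rho\le1+|\phi_P|+\eps(\rho+1+\eta)$, and so
$\rho\lesssim1+|\phi_P|+\eta$. Apply \eqref{eq:score} to $U$ and $T$, and use
\eqref{eq:UT} and $B\le13$. For a universal $C_1\ge1$, we get
\begin{equation*}
  \|\rho B\|_P\le C_1\big(\|B\|_P+\|\eta\|_P+\eps\|\rho B\|_P\big).
\end{equation*}
Separating the cases $\rho\ge4C_1$ and $\rho<4C_1$, the first part of
\eqref{eq:UT} gives $B\le\rho B/(4C_1)+C\eta$. Since $\|\rho B\|_P$ is finite,
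it follows for $\eps\le1/(4C_1)$ that $\|\rho B\|_P\lesssim\|\eta\|_P$. Using
\eqref{eq:UT} and \eqref{eq:score} once more,
\begin{equation}\label{eq:weights}
  \|\rho B\|_P+\|U'\|_P+\|\phi_PU\|_P\lesssim\|\eta\|_P .
\end{equation}
Together with \eqref{eq:point}, this proves the lemma.
\end{proof}

Let $U_P$ be the function $U$ of this proof in the case $Q=P$. Then
$\eta=2h_P$, and \eqref{eq:weights} gives
\begin{equation}\label{eq:UP}
  \|\rho U_P\|_P+\|U_P'\|_P+\|\phi_PU_P\|_P\lesssim\|h_P\|_P .
\end{equation}
The second lemma controls the posterior spread $h_P$ through the posterior
mean.

\begin{lemma}\label{lem:2}
For every $C^1$ function $f$ such that $f$ and $f'$ grow at most polynomially,
\begin{equation*}
  \|h_P\|_P^2\lesssim\E_P\big[U_P|f'|\big]+\|m_P-f\|_P^2 .
\end{equation*}
\end{lemma}

\begin{proof}
Keep the previous notation with $Q=P$, and let $v=\av{y_1^2}$. The function $H$
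is within constant factors of the convex function $\omega-1$, and
$|\kappa_1-\kappa_2|\ge|z_1-z_2|$. By the Jensen and Cauchy--Schwarz
inequalities,
\begin{equation*}
  h_P\lesssim\av{H(z_1-z_2)}\le\av{|z_1-z_2|\ell_{12}}\le\sqrt{2vU_P}.
\end{equation*}
By \eqref{eq:tw}, $m_P'=v-\frac12\av{(z_1-z_2)(\psi_1-\psi_2)}$. Hence, by
\eqref{eq:lip} and \eqref{eq:rules},
\begin{equation*}
  |m_P'-v|\lesssim\eps\av{(|y_1|+|y_2|)(2\rho+|y_1|+|y_2|)\ell_{12}}
  \lesssim\eps\{\rho(h_P+U_P)+v\}.
\end{equation*}
For small $\eps$, this gives $U_Pm_P'\ge\frac12U_Pv-C\eps\rho U_P(h_P+U_P)$.
By \eqref{eq:UP}, the last term has expectation $O(\eps\|h_P\|_P^2)$. Thus
$\|h_P\|_P^2\lesssim\E_P[U_Pm_P']$. Integrating by parts and using
\eqref{eq:UP} again,
\begin{align*}
  \E_P[U_Pm_P']&=\E_P[U_Pf']+\E_P[(m_P-f)(\phi_PU_P-U_P')]\\
  &\le\E_P\big[U_P|f'|\big]+C\|m_P-f\|_P\|h_P\|_P .
\end{align*}
The lemma follows from Young's inequality.
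\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{sec:prop}

Let $Q$ be the distribution of $\theta$, and $P$ its conditional distribution
given $V$. In this subsection, $\|\cdot\|$ is the $L^2$ norm for the joint
distribution of $(V,X)$, so that $\|\cdot\|^2=\E\|\cdot\|_P^2$. Put
$\Delta=m_P-m_Q$ and
\begin{equation*}
  \Gamma_1=\mmse(\theta|V)-\mmse(\theta|X,V),\qquad
  \Gamma_2=\mmse(\theta|X)-\mmse(\theta|X,X').
\end{equation*}
Since $\|\Delta\|^2=\mmse(\theta|X)-\mmse(\theta|X,V)$, the two claims read
\begin{equation}\label{eq:goal}
  \|\Delta\|^2\le4\mathcal F+\Gamma_j,\qquad j=1,2 .
\end{equation}

By \eqref{eq:tw}, $\mathcal F=\|\phi_Q-\phi_P\|^2$ and
$\phi_Q-\phi_P=\Delta+\av\psi_P-\av\psi_Q$. The inequality
$H(a+b)\le4H(a)+4|b|$ and the tower property give
\begin{equation*}
  \av{H(\theta-m_P)}_Q\le4h_Q+4|\Delta|,\qquad
  h_Q\le4\,\E\big[h_P+|\Delta|\,\big|\,X\big].
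\end{equation*}
So the function $\eta$ of Lemma~\ref{lem:1} satisfies
$\|\eta\|\lesssim\|\Delta\|+\|h_P\|$, and the lemma yields
\begin{equation*}
  \|\Delta\|^2\le2\mathcal F+C\eps^2\big(\|\Delta\|^2+\|h_P\|^2\big).
\end{equation*}
For small $\eps$, inequality \eqref{eq:goal} will therefore follow from
\begin{equation}\label{eq:last}
  \|h_P\|^2\lesssim\Gamma_j+\mathcal F+\|\Delta\|^2,\qquad j=1,2 .
\end{equation}

For $j=1$, apply Lemma~\ref{lem:2} with the constant function
$f=\E[\theta|V]$ and average over $V$. This gives
$\|h_P\|^2\lesssim\|m_P-\E[\theta|V]\|^2=\Gamma_1$.

For $j=2$, we take $f=m_Q$, and so we need a bound on $m_Q'$. Work
conditionally on $X=x$, under the prior $Q$. Let $\gamma(x)$ be the variance of
$\E[\theta|X,X']$, so that $\E\gamma(X)=\Gamma_2$. Let $w$ be the variance of
$W$, and $b$ the mean of $(W-\theta)^2$. By \eqref{eq:tw},
$m_Q'=\Cov(\theta,W)=\Cov(\E[\theta|X,X'],X')$, whence
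\begin{equation*}
  (m_Q')^2\le\gamma(1+w).
\end{equation*}
Since $z=(x-W)+(W-\theta)$, the first part of \eqref{eq:reg} gives
$b\le\eps^2(1+2\phi_Q^2+2w+2b)$. So $b\le\frac12(1+\phi_Q^2+w)$ when
$\eps^2\le1/6$. Moreover, $w=m_Q'+\Cov(W-\theta,W)\le m_Q'+(b+w)/2$. Together,
these bounds give $w\le4|m_Q'|+1+\phi_Q^2$. Inserting this in the last display
and solving the quadratic inequality, we find
\begin{equation*}
  |m_Q'|\le4\gamma+\sqrt\gamma\,(2+|\phi_Q|).
\end{equation*}
Now use $U_P\le12$, the bound $|\phi_Q|\le|\phi_P|+|\phi_Q-\phi_P|$ and
\eqref{eq:UP}. By the Cauchy--Schwarz inequality,
\begin{equation*}
  \E\big[U_P|m_Q'|\big]\lesssim\Gamma_2+\sqrt{\Gamma_2}\,\big(\|h_P\|+\sqrt{\mathcal F}\big).
\end{equation*}
Lemma~\ref{lem:2} with $f=m_Q$, averaged over $V$, then gives
\begin{equation*}
  \|h_P\|^2\lesssim\Gamma_2+\sqrt{\Gamma_2}\,\big(\|h_P\|+\sqrt{\mathcal F}\big)+\|\Delta\|^2,
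\end{equation*}
which implies \eqref{eq:last} for $j=2$. Proposition~\ref{prop} and
Theorem~\ref{thm:gen} are proved. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:conv}

Part (a) is Corollary~\ref{cor:add} with $\mathcal D=\infty$, after subtracting
a known constant from each $Y_i$.

For (b), restrict the signal and the values of $g$ to one coordinate axis, and
average the estimator over the other noise entries. This reduces the problem to
$n=1$. By scaling, we take $\sigma=1$. Let $\mu$ be the distribution of the
noise. After an integer translation, $[0,1)$ has the largest mass among the
intervals $[k,k+1)$, $k\in\mathbb Z$.

Fix $k$ with $|k|\ge3$ and $\mu_k:=\mu([k,k+1))>0$, and fix an integer
$q\ge1$. There are intervals $I\subset[0,1)$ and $I'\subset[k,k+1)$ of length
$1/q$, each of mass at least $\mu_k/q$. Their left endpoints are at a distance
$d\ge|k|-1\ge2$. Let $g$ return the nearer of these two endpoints. For every
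$\theta\in I\cup I'$,
\begin{equation*}
  R_1(g,\theta)\le q^{-2}+(d+1)^2e^{-(d-2)^2/8}.
\end{equation*}
Let $\hat\theta$ satisfy \eqref{eq:dom} for this $g$. Draw
$A\sim\mu(\cdot|I)$ and $A'\sim\mu(\cdot|I')$ independently. The signal $A$
with the noise conditioned on $I'$, and the signal $A'$ with the noise
conditioned on $I$, both produce the observation $A+A'$. The two average risks
of $\hat\theta$ therefore add up to at least
\begin{equation*}
  \frac{\mu_k}q\,\E\big[(\hat\theta(A+A')-A)^2+(\hat\theta(A+A')-A')^2\big]
  \ge\frac{\mu_k(d-1)^2}{2q}.
\end{equation*}
Comparing the last two displays, and using $d-1\ge1$ and $d+1\le3(d-1)$, we get
\begin{equation*}
  \mu_k\le4/q+36\,q\,e^{-(|k|-3)^2/8}.
\end{equation*}
The choice $q=\lceil e^{(|k|-3)^2/16}\rceil$ gives
$\mu_k\le76\,e^{-(|k|-3)^2/16}$ for all $|k|\ge3$. Hence the translated noise
has a sub-Gaussian norm bounded by a universal constant. \qed

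\begin{thebibliography}{99}

\bibitem[Barbier and Macris(2019)]{BM19}
J.~Barbier and N.~Macris.
The adaptive interpolation method: a simple scheme to prove replica formulas in
Bayesian inference.
\emph{Probab. Theory Related Fields}, 174:1133--1185, 2019.

\bibitem[Bellec(2018)]{Bellec18}
P.~C. Bellec.
Optimal bounds for aggregation of affine estimators.
\emph{Ann. Statist.}, 46(1):30--59, 2018.

\bibitem[Dai et~al.(2012)Dai, Rigollet, and Zhang]{DRZ12}
D.~Dai, P.~Rigollet, and T.~Zhang.
Deviation optimal learning using greedy $Q$-aggregation.
\emph{Ann. Statist.}, 40(3):1878--1905, 2012.

\bibitem[Dalalyan(2020)]{Dal20}
A.~S. Dalalyan.
Exponential weights in multivariate regression and a low-rankness favoring prior.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56(2):1465--1483, 2020.

\bibitem[Dalalyan(2022)]{Dal22}
A.~S. Dalalyan.
Simple proof of the risk bound for denoising by exponential weights for
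asymmetric noise distributions.
arXiv preprint, December 2022.

\bibitem[Dalalyan and Salmon(2012)]{DS12}
A.~S. Dalalyan and J.~Salmon.
Sharp oracle inequalities for aggregation of affine estimators.
\emph{Ann. Statist.}, 40(4):2327--2355, 2012.

\bibitem[Dalalyan and Tsybakov(2007)]{DT07}
A.~S. Dalalyan and A.~B. Tsybakov.
Aggregation by exponential weighting and sharp oracle inequalities.
In \emph{Learning Theory}, Lecture Notes in Comput. Sci. 4539, pages 97--111.
Springer, 2007.

\bibitem[Dalalyan and Tsybakov(2008)]{DT08}
A.~S. Dalalyan and A.~B. Tsybakov.
Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity.
\emph{Machine Learning}, 72:39--61, 2008.

\bibitem[George(1986)]{George86}
E.~I. George.
Minimax multiple shrinkage estimation.
\emph{Ann. Statist.}, 14(1):188--205, 1986.

\bibitem[Guo et~al.(2005)Guo, Shamai, and Verd\'u]{GSV05}
D.~Guo, S.~Shamai, and S.~Verd\'u.
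Mutual information and minimum mean-square error in Gaussian channels.
\emph{IEEE Trans. Inform. Theory}, 51(4):1261--1282, 2005.

\bibitem[Leung and Barron(2006)]{LB06}
G.~Leung and A.~R. Barron.
Information theory and mixing least-squares regressions.
\emph{IEEE Trans. Inform. Theory}, 52(8):3396--3410, 2006.

\bibitem[Lou et~al.(2024)Lou, Bresler, and Pananjady]{LBP24}
M.~Lou, G.~Bresler, and A.~Pananjady.
Computationally efficient reductions between some statistical models.
arXiv:2402.07717, 2024.

\bibitem[M\'easson et~al.(2009)M\'easson, Montanari, Richardson, and Urbanke]{MMRU09}
C.~M\'easson, A.~Montanari, T.~Richardson, and R.~Urbanke.
The generalized area theorem and some of its consequences.
\emph{IEEE Trans. Inform. Theory}, 55(11):4793--4821, 2009.

\bibitem[Mourtada et~al.(2023)Mourtada, Va\v{s}kevi\v{c}ius, and Zhivotovskiy]{MVZ23}
J.~Mourtada, T.~Va\v{s}kevi\v{c}ius, and N.~Zhivotovskiy.
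Local risk bounds for statistical aggregation.
arXiv:2306.17151, 2023.

\bibitem[Nemirovski(2000)]{Nem00}
A.~Nemirovski.
Topics in non-parametric statistics.
In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)},
Lecture Notes in Math. 1738. Springer, 2000.

\bibitem[Neykov(2022)]{Neykov22}
M.~Neykov.
On the minimax rate of the Gaussian sequence model under bounded convex constraints.
arXiv:2201.07329, 2022.

\bibitem[Prasadan and Neykov(2024)]{PN24}
A.~Prasadan and M.~Neykov.
Information theoretic limits of robust sub-Gaussian mean estimation under
star-shaped constraints.
arXiv:2412.03832, 2024.

\bibitem[Tsybakov(2009)]{Tsy09}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[van Handel(2025)]{vH25}
R.~van Handel.
On the subgaussian comparison theorem.
arXiv:2512.18588, 2025.

\bibitem[Wald(1950)]{Wald50}
A.~Wald.
\emph{Statistical Decision Functions}. Wiley, 1950.

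\end{thebibliography}
\end{document}
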